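# The Optimal Approximation Factor for $\ell_1$ Recovery with Tree- and Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a signal with structured sparsity can be recovered in the $\ell_1$ norm from few linear measurements. For rooted subtrees with $k\ge\log n$ nodes in a binary tree with $n$ nodes, we prove that the best $\ell_1/\ell_1$ approximation factor achievable with $O(k)$ measurements is $\Theta(\log\log(n/k))$. The best published factor was $O(\sqrt{\log n})$. Our lower bound holds for every matrix and every decoder. We also obtain matching bounds for blocks, and for connected clusters in every connected graph of bounded degree, when the blocks or clusters have at most logarithmic size. Our main tool is a rate-distortion inequality valid in every finite-dimensional normed space, which we combine with Fano's inequality.

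## 1 Introduction

Compressed sensing approximates a vector in $\mathbb R^n$ from a small number of linear measurements. With $O(k\log\frac nk)$ measurements, every vector can be recovered with $\ell_1$ error within a constant factor of its best $k$-sparse approximation [1]. Many signals have supports with additional structure. Large wavelet coefficients, for instance, tend to form a rooted tree. Baraniuk and others [2] showed that for tree-structured supports the number of measurements can be reduced to $O(k)$.

This saving comes with a weaker guarantee: in the $\ell_1$ norm, the approximation factor becomes $O(\sqrt{\log n})$ [3]. How much of this loss is necessary is a long-standing question. In particular, Indyk asked whether a constant factor is possible with $O(k)$ measurements [4, Question 15]. Indyk and Razenshteyn [5] achieved a constant factor with $O(k\log\frac nk/\log\log\frac nk)$ measurements. They also proved that this number is optimal among matrices with the model-based restricted isometry property in $\ell_1$ (RIP-1). Their lower bound does not apply to general matrices.

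We show that the optimal factor with $O(k)$ measurements is $\Theta(\log\log\frac nk)$ for $k\geq\log n$. The upper bound comes from a construction that works for every family of supports. The lower bound applies to every family that contains a simple ensemble of blocks.

Section 2 defines the recovery problem, and Section 3 defines the sparsity models. Section 4 contains the two general bounds, which Section 5 specializes to trees, blocks and graphs. Section 6 lists what remains open. Supporting proofs are in the appendix.

## 2 Recovery Model

A *model* $\mathbb M$ is a nonempty family of subsets of $[n]$, each of size at most $k\le n$. A vector is *$\mathbb M$-sparse* if its support is contained in a member of $\mathbb M$. Let $\sigma(\beta)$ be the $\ell_1$ distance from $\beta$ to the set of $\mathbb M$-sparse vectors.

A matrix $A\in\mathbb R^{m\times n}$ *achieves the factor* $\Gamma\ge1$ if some decoder, given $A\beta$, returns $\hat\beta$ with
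$$\|\beta-\hat\beta\|_1\le\Gamma\,\sigma(\beta)\qquad\text{for all }\beta\in\mathbb R^n. \tag{1}$$
We write $\Gamma^*(\mathbb M,m)$ for the infimum of the factors achieved by matrices with at most $m$ rows. The decoder is unrestricted. Logarithms are natural unless marked otherwise, and $c,C$ are positive absolute constants that may change from line to line.

Equip the range of $A$ with the norm
$$\|u\|_A=\min\{\|v\|_1:Av=u\}.$$
This is the largest norm in which every column has norm at most one. Let $\Delta(A)\in[0,\infty]$ be the smallest number such that
$$\|\beta-\beta'\|_1\le\Delta(A)\,\|A(\beta-\beta')\|_A$$
for all $\mathbb M$-sparse $\beta,\beta'$. The next lemma is a form of the standard null space characterization [6].

**Lemma 1.** *If $A$ achieves the factor $\Gamma$, then $\Delta(A)\le\Gamma+1$. Conversely, if $\Delta(A)$ is finite, then $A$ achieves the factor $2\Delta(A)+1$.*

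## 3 Structured Sparsity Models

We study three models.

**Definition 1.**

- In the *tree model* [2], the coordinates are the nodes of a complete binary tree. The supports are the connected sets of $k$ nodes that contain the root.
- In the *block model* [2], the coordinates are partitioned into blocks of size $b$. The supports are the unions of $g=k/b$ blocks.
- In the *graph model*, the coordinates are the vertices of a graph. The supports are the unions of $g$ disjoint connected sets of total size $k$. This is the weighted graph model of Hegde and others [7] with unit weights.

In our notation, the known guarantees for trees are as follows.

**Theorem 1 ([2, 3, 5]).** *For the tree model, $\Gamma^*(\mathbb M,Ck)=O(\sqrt{\log n})$. If $k=\omega(\log n)$, then $O(k\log\frac nk/\log\log\frac nk)$ rows achieve a constant factor.*

Our lower bound needs only the following substructure.

**Definition 2.** A model *contains a $(g,b,q)$-ensemble* if there are disjoint sets $B_{i,p}\subseteq[n]$ of size $b$, for $i\in[g]$ and $p\in[q]$, such that for every $\omega\in[q]^g$ the union $\bigcup_iB_{i,\omega_i}$ is contained in a member of the model.

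## 4 Main Results

### 4.1 Upper Bound

**Theorem 2.** *Let $\mathbb M$ be any model, let $H\ge k+\log|\mathbb M|$, and put*
$$\ell=\log\Big(2+\frac kH\log\frac nk\Big).$$
*For every $\lambda$ larger than an absolute constant,*
$$\Gamma^*(\mathbb M,\lambda H)\le C\Big(1+\frac{\ell}{\sqrt\lambda}\Big).$$

*Proof sketch.* We hash the coordinates into $O(\ell)$ nested partitions and apply one Gaussian matrix to the weighted sums over all their cells. Each coordinate of a support is read off from the first cell that isolates it. Each partition adds only a constant to the Gaussian width contributed by the tail. The full proof is in the appendix. ∎

### 4.2 Lower Bound

**Theorem 3.** *Suppose that $\mathbb M$ contains a $(g,b,q)$-ensemble with $q\ge256$. For every $\lambda\ge2$,*
$$\Gamma^*(\mathbb M,\lambda g\log q)\ge c\,\frac{\log b}{\lambda\log\lambda}.$$

We derive this from a statement about arbitrary normed spaces. Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with unit ball $K$, and let $\omega$ be uniform on a finite set $\Omega$. Let $\xi$ be a random map from $\Omega$ to $K$ that has finitely many possible values and the same law as $-\xi$. Take independent copies $\xi_1,\xi_2,\dots$, independent of $\omega$, and set
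$$F_j=2^{-j}\sum_{a=1}^{2^j}\xi_a,\qquad Z_j=F_j(\omega).$$
The distortion of $Z_j$ at rate $m/x$ is
$$d_j(x)=\inf\Big\{\big(\mathbb E\|Z_j-W\|^2\big)^{1/2}:\ \mathbb I(\omega;W\mid F_j)\le m/x\Big\}, \tag{2}$$
where $W$ ranges over random vectors. Rounding $W$ does not increase the mutual information, so we may restrict the infimum to $W$ with finitely many values.

**Theorem 4.** *For every $x\ge2$,*
$$\sum_{j\ge0}d_j(x)\le Cx\log x.$$

**Remark 1.** The bound does not depend on the norm, the dimension or $\Omega$. The averages $Z_j$ can keep a large norm over many scales, as happens in $\ell_1^m$. The theorem says that they can be expensive to describe at only a few scales.

*Proof of Theorem 3.* Let $A$ have at most $\lambda g\log q$ rows and achieve the factor $\Gamma$. We apply Theorem 4 to its range, with the norm $\|\cdot\|_A$.

**Constructing a restricted ensemble.** We choose one block in each of the $g$ groups. Barik, Honorio and Tawarmalani [8] combined group-wise ensembles of this kind with Fano's inequality to bound sample complexity. Here we need one such ensemble for each sparsity scale inside the blocks.

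Let $\Omega=[q]^g$, and let $e_{i,p,s}$, $s\in[b]$, be the basis vectors indexed by $B_{i,p}$. For $\theta\in\mathbb R^b$, define the $\mathbb M$-sparse vector
$$\beta(\theta,\omega)=\frac1g\sum_{i=1}^g\sum_{s=1}^b\theta_s\,e_{i,\omega_i,s}.$$
Take $\xi=A\beta(\theta,\cdot)$, where $\theta$ is a uniformly random signed basis vector of $\mathbb R^b$. This map is symmetric and takes values in the unit ball.

Then $F_j=A\beta(\theta^{(j)},\cdot)$, where $\theta^{(j)}$ is the average of $2^j$ independent signed basis vectors. We always have $\|\theta^{(j)}\|_1\le1$. If $2^j\le b$, counting the indices that are drawn exactly once gives
$$\mathbb E\|\theta^{(j)}\|_1\ge(1-1/b)^{2^j-1}\ge1/e. \tag{3}$$

**Bound on the distortion at one scale.** Fix $j$ with $2^j\le b$, and let $x=8\lambda$. Every $W$ allowed in (2) satisfies $\mathbb I(\omega;W\mid F_j)\le\frac18g\log q$.

Let $\hat\omega$ minimize $\|F_j(\hat\omega)-W\|_A$, and let $\varepsilon$ be the fraction of indices $i$ with $\hat\omega_i\ne\omega_i$. Fano's inequality [9], applied to each coordinate of $\omega$, gives
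$$\tfrac78g\log q\le\sum_{i=1}^g\mathbb H(\omega_i\mid W,F_j)\le g\log2+g\,\mathbb E[\varepsilon]\log q.$$
Since $q\ge256$, we get $\mathbb E\varepsilon\ge3/4$. By Lemma 1 and the choice of $\hat\omega$,
$$2\varepsilon\|\theta^{(j)}\|_1=\|\beta(\theta^{(j)},\omega)-\beta(\theta^{(j)},\hat\omega)\|_1\le2(\Gamma+1)\|Z_j-W\|_A.$$
Also $\varepsilon\|\theta^{(j)}\|_1\ge\|\theta^{(j)}\|_1-(1-\varepsilon)$. Taking expectations and using (3),
$$d_j(8\lambda)\ge\frac{1/e-1/4}{\Gamma+1}\ge\frac1{18\,\Gamma}.$$

**Summing over the scales.** More than $\log_2b$ values of $j$ satisfy $2^j\le b$. Theorem 4 therefore gives $\log_2b/(18\Gamma)\le C\lambda\log\lambda$. ∎

*Proof of Theorem 4.* We first construct a random linear functional of norm at most one. We then bound each $d_j$ by the difference of two correlations with this functional. Finally, we show that these differences nearly telescope.

**Constructing a random functional.** Let $\mathcal N$ denote covering numbers. Pisier's theorem on regular ellipsoids [10] provides a Euclidean norm $|\cdot|$ on $\mathbb R^m$, with unit ball $D$, such that
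$$\max\{\log\mathcal N(K,tD),\ \log\mathcal N(D,tK)\}\le c_0m/t \tag{4}$$
for all $t\ge1$, where $c_0$ is absolute. A unit ball is covered by $(3/t)^m$ balls of radius $t<1$ in the same norm. So, after enlarging $c_0$, (4) holds for all $t>0$.

Inner products and gradients below refer to this Euclidean structure. Define $\delta_j(x)$ as in (2), with $|\cdot|$ in place of $\|\cdot\|$.

**Lemma 2.** *Let $x\ge1$, and let the random vector $R$ have root mean square at most $r$ in one of the two norms. There is a function $Q$ such that $\mathbb H(Q(R))\le m/x$ and $R-Q(R)$ has size at most $Cx^2r$ in the other norm, almost surely. Consequently,*
$$\delta_j(x)\le Cx^2d_j(2x).$$

For a parameter $\kappa\in(0,1/2]$, define
$$M(u)=\min_v\Big(\|v\|+\frac{|u-v|^2}{2\kappa}\Big),\qquad V(u)=M(u)+\frac\kappa2|u|^2.$$
The function $M$ is the Moreau envelope of the norm. It is even, convex and differentiable. Its gradient is $\kappa^{-1}$-Lipschitz and lies in the dual unit ball $K^\circ$. The minimum is attained at $v=u-\kappa\nabla M(u)$.

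Let $U$ have density proportional to $e^{-mV}$, and let $\nu$ be the law of $\nabla M(U)$. Thus $\nu$ is a symmetric probability measure on $K^\circ$.

**Lemma 3.**

*(a) We have $\mathbb E|U|^2\le4/\kappa$, $\ \mathbb E|\nabla M(U)|^2\le4/\kappa$, and $\mathbb E\|U-\kappa\nabla M(U)\|^2\le8$.*

*(b) For every probability measure $\mu$, the Euclidean Wasserstein distance satisfies*
$$\mathcal W_2(\mu,\nu)^2\le\frac{2\,\mathbb{KL}(\mu\|\nu)}{m\kappa^3}.$$

*(c) Let $R$ take finitely many values and be independent of $U$, and let $t>0$. There is a coupling of $R$ with a copy $U'$ of $U$ such that*
$$\mathbb I(R;R+tU)\le\frac mt\,\mathbb E\langle\nabla V(U'),R\rangle.$$

Part (c) uses the transport argument behind the HWI inequality [11, 12]. It is an entropic counterpart of minoration by mixed volumes, for which see Liu [13].

**Bound on the distortion by correlations.** For $\rho\in[0,\infty]$, let
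$$T_j(\rho)=\sup\mathbb E\langle Y,Z_j\rangle.$$
The supremum is over all couplings of $Y\sim\nu$ with $(F_j,\omega)$ in which $Y$ is independent of $F_j$ and $\mathbb I(Y;\omega\mid F_j)\le\rho$. This is an information-constrained transport value in the sense of Bai, Wu and Özgür [14]. An independent $Y$ gives the value zero, and $Y\in K^\circ$, $Z_j\in K$. Hence
$$0\le T_j(\rho)\le T_j(\infty)\le1.$$
From now on, set $\rho=m\kappa^4$ and $G_j=T_j(\infty)-T_j(\rho)$.

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, if $x\geq2$ and $\kappa\le c_1x^{-4}$, then*
$$d_j(x)\le Cx\big(G_j+\sqrt\kappa\,\delta_j(4x)\big).$$

**Lemma 5.** *For all integers $j\ge0$ and $r\ge1$,*
$$T_{j+r}(\infty)\le T_j(\rho)+2\kappa^{-1/2}2^{-r/2}\delta_j(\kappa^{-4}).$$

**Bound on the sum.** Write $S(x)=\sum_jd_j(x)$. Taking $W=0$ and comparing $\|\cdot\|$ with a Euclidean norm by John's theorem gives $d_j(x)\le\sqrt m\,2^{-j/2}$. Hence
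$$S^*=\sup_{x\ge2}\frac{S(x)}{x\log x}$$
is finite.

Every partial sum of $\sum_j(T_j(\infty)-T_{j+r}(\infty))$ is at most $r$. Lemmas 5 and 2 therefore give
$$\sum_jG_j\le r+C\kappa^{-9}2^{-r/2}S(2\kappa^{-4}).$$
Now sum Lemma 4 over $j$ and apply Lemma 2 again:
$$S(x)\le C\Big(xr+x^3\sqrt\kappa\,S(8x)+x\kappa^{-9}2^{-r/2}S(2\kappa^{-4})\Big).$$
For $x\ge2$ we have $S(8x)\le32S^*x\log x$ and $S(2\kappa^{-4})\le4\kappa^{-8}S^*$. Thus, for an absolute constant $C_1$,
$$\frac{S(x)}{x\log x}\le C_1\Big(\frac r{\log x}+x^3\sqrt\kappa\,S^*+\kappa^{-17}2^{-r/2}S^*\Big).$$
Choose $\kappa=c_2x^{-6}$, with $c_2\le\min\{c_1,1/2\}$ so small that $C_1x^3\sqrt\kappa\le1/4$. Then choose $r\le C\log x$ so that $C_1\kappa^{-17}2^{-r/2}\le1/4$. Taking the supremum over $x$ gives $S^*\le C+S^*/2$. Since $S^*$ is finite, the theorem follows. ∎

## 5 Specific Examples

Throughout this section, $\lambda$ is larger than a suitable constant.

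### 5.1 Tree-structured sparsity

**Corollary 1.** *Let $\mathbb M$ be the tree model, and put $\Lambda=\log\big(2+\min\{k,\log\frac nk\}\big)$. Then*
$$c\Big(1+\frac{\Lambda}{\lambda\log\lambda}\Big)\le\Gamma^*(\mathbb M,\lambda k)\le C\Big(1+\frac\Lambda{\sqrt\lambda}\Big).$$
*In particular, for fixed $\lambda$ the optimal factor is $\Theta(\Lambda)$.*

*Proof.* There are at most $4^k$ supports, so we take $H=3k$ in Theorem 2. Nodes at depth $k$ or more belong to no support. We give them zero columns and estimate them by zero, which preserves (1). Thus $n$ may be replaced by $\min\{n,2^k\}$, and the upper bound follows.

For the lower bound, let
$$b=\Big\lfloor\min\Big\{\frac k4,\ \frac12\log_2\frac nk\Big\}\Big\rfloor.$$
If $b<8$, then $\Lambda$ is bounded and $\Gamma^*\ge1$ suffices. Otherwise, let $g$ be the largest power of two not exceeding $k/(4b)$, and let $q=2^b$.

Each of the $g$ nodes at depth $\log_2g$ has $q$ descendants $b$ levels below it. Under each such descendant, take the next $b$ nodes of its leftmost path as a block. The tree is deep enough, because $\log_2g+2b\le\log_2n-5$. One block from each group, together with all ancestors, occupies at most $2g+2gb\le k$ nodes.

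So the model contains a $(g,b,q)$-ensemble with $g\log q\ge k/12$ and $\log b\ge c\Lambda$. Apply Theorem 3 with $12\lambda$ in place of $\lambda$. ∎

For $k\ge\log n$ and large $n/k$, we have $\Lambda=\Theta(\log\log\frac nk)$. This improves the factor $O(\sqrt{\log n})$ of Theorem 1 exponentially, and no further improvement in order is possible.

### 5.2 Block and graph-structured sparsity

**Corollary 2.** *Let $k=gb$ for integers $g,b\geq1$ with $b\le\log\frac nk$. Let $\mathbb M$ be the block model, or the graph model on any connected graph of bounded degree. Then*
$$c\Big(1+\frac{\log b}{\lambda\log\lambda}\Big)\le\Gamma^*\Big(\mathbb M,\lambda g\log\frac nk\Big)\le C\Big(1+\frac{\log b}{\sqrt\lambda}\Big).$$
*For graphs, the constants depend only on the degree bound.*

*Proof.* Let $d$ be the degree bound. The block model has $\binom{n/b}g$ supports. The graph model has at most $\binom ng2^k(ed)^k$, as we see by choosing $g$ roots, the sizes of the connected sets, and then the sets themselves. In both cases we may take $H=Cg\log\frac nk$ in Theorem 2.

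The block model contains a $(g,b,\lfloor n/k\rfloor)$-ensemble. For a graph, fix a rooted spanning tree. Repeatedly remove the subtree below a deepest vertex whose subtree has at least $b$ vertices. Each removed subtree has at most $db$ vertices and contains a connected set of size $b$. Fewer than $b$ vertices remain at the end. This produces at least $n/(2db)$ disjoint connected sets, and hence a $(g,b,\lfloor n/(2dk)\rfloor)$-ensemble.

If the resulting $q$ is at least $256$, apply Theorem 3. Otherwise $n/k$ is bounded, hence so is $b$, and the lower bound is trivial. ∎

The next result shows that the dependence on $\lambda$ in Theorem 3 is also sharp in general, apart from the factor $\log\lambda$.

**Proposition 1.** *Consider the block model with $q$ blocks of size $b\ge2$, of which one is active. If $b^3\le\log q$, then $O(\log q\log b)$ rows achieve a constant factor.*

By Theorem 3, a constant factor in this model requires $\Omega(\log q\log b/\log\log b)$ rows as $b\to\infty$.

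## 6 Concluding Remarks

For the models of Section 5, we determined the optimal $\ell_1/\ell_1$ factor up to constants when the number of measurements is a sufficiently large constant multiple of $k+\log|\mathbb M|$. Two questions remain open.

First, our bounds do not match when this multiple grows. For trees, they place the number of rows needed for a constant factor between $\Omega(k\Lambda/\log(2+\Lambda))$ and $O(k\Lambda^2)$. Second, our decoder searches over all supports, as does that of [5]. We do not know whether the optimal factor can be attained in polynomial time.

## Appendix

### Proof of Lemma 1

Let $\beta,\beta'$ be $\mathbb M$-sparse, and suppose that $Av=A(\beta-\beta')$. By (1), the decoder returns $\beta'$ on the input $A\beta'=A(\beta-v)$. Applying (1) to $\beta-v$ gives $\|\beta-v-\beta'\|_1\le\Gamma\|v\|_1$. Hence $\|\beta-\beta'\|_1\le(\Gamma+1)\|v\|_1$.

For the converse, let $\beta$ be arbitrary. Return an $\mathbb M$-sparse $\hat\beta$ that minimizes $\|A\beta-A\hat\beta\|_A$. If $\beta^*$ is a best $\mathbb M$-sparse approximation of $\beta$, then $\|A(\beta^*-\hat\beta)\|_A\le2\sigma(\beta)$. Thus $\|\beta-\hat\beta\|_1\le(1+2\Delta(A))\sigma(\beta)$. ∎

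### Proof of Lemma 2

We may assume $r>0$. We treat the passage from $\|\cdot\|$ to $|\cdot|$; the other direction is identical. Set
$$s=32c_0x^2r,\qquad J=\lfloor2c_0m\|R\|/s\rfloor.$$
By (4), the values of $R$ with $J=j$ are covered by at most $\lfloor e^{(j+1)/2}\rfloor\le e^j$ translates of $sD$. Let $Q(R)$ be the center of a translate that contains $R$.

Put $a=\mathbb EJ\le m/(16x^2)$. Among laws on the nonnegative integers with a given mean, the geometric law maximizes entropy. So
$$\mathbb H(J)\le\log(1+a)+a\log(1+1/a)\le2\sqrt a.$$
It follows that $\mathbb H(Q(R))\le2\sqrt a+a\le m/x$.

For the last assertion, take $W$ allowed in $d_j(2x)$. Quantize $Z_j-W$ with entropy at most $m/(2x)$. Then $W+Q(Z_j-W)$ is allowed in $\delta_j(x)$ and has the stated error. ∎

### Proof of Lemma 3

(a) Convexity and $V(0)=0$ give $V(u/2)\le V(u)/2$. Therefore
$$\int e^{-mV/2}\le2^m\int e^{-mV},$$
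that is, $\mathbb Ee^{mV(U)/2}\le2^m$. Jensen's inequality gives $\mathbb Ee^{V(U)/2}\le2$, so $\mathbb EV(U)\le2$ and $\mathbb EV(U)^2\le8$. All three bounds now follow from
$$V(u)=\|u-\kappa\nabla M(u)\|+\tfrac\kappa2|\nabla M(u)|^2+\tfrac\kappa2|u|^2.$$

(b) The potential $mV$ is $m\kappa$-strongly convex. Hence the law of $U$ satisfies Talagrand's inequality $\mathcal W_2^2\le2\,\mathbb{KL}/(m\kappa)$ [11, 12].

We may assume that $\mu$ has a density $f$ with respect to $\nu$. The measure with density $f\circ\nabla M$ with respect to the law of $U$ has the same divergence, and its image under $\nabla M$ is $\mu$. Since $\nabla M$ is $\kappa^{-1}$-Lipschitz, the claim follows.

(c) Let $B=U+R/t$, and let $h$ denote differential entropy. Then $\mathbb I(R;R+tU)=h(B)-h(U)$. Couple $B$ with a copy $U'$ of $U$ optimally for $\mathcal W_2$. McCann's displacement convexity theorem [15] states that, for $s\in[0,1]$,
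$$h\big((1-s)U'+sB\big)\ge(1-s)h(U)+s\,h(B).$$
By Gibbs' inequality, $h(X)-m\mathbb EV(X)$ is maximized when $X$ has the law of $U$. Consequently,
$$s\big(h(B)-h(U)\big)\le m\,\mathbb E\big[V(U'+s(B-U'))-V(U')\big].$$
Divide by $s$ and let $s\downarrow0$. The limit passes through the expectation because $\nabla V$ is Lipschitz and all second moments are finite. We obtain
$$h(B)-h(U)\le\frac mt\,\mathbb E\langle\nabla V(U'),R\rangle+m\,\mathbb E\langle\nabla V(U'),U-U'\rangle.$$
By convexity, the last expectation is at most $\mathbb EV(U)-\mathbb EV(U')=0$. ∎

### Proof of Lemma 4

Write $F=F_j$ and $Z=Z_j$. Fix a finitely valued $W$ with $\mathbb I(\omega;W\mid F)\le m/(4x)$. Set
$$P=(F,W),\qquad R=Z-W,\qquad\delta=(\mathbb E|R|^2)^{1/2}.$$

**Bound on correlations with the residual.** Let $Y^*\sim\nu$ be independent of $P$ and otherwise coupled with $\omega$ in any way. We claim that
$$\mathbb E\langle Y^*,R\rangle\le G_j+3\sqrt\kappa\,\delta. \tag{5}$$

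Take any $Y$ allowed in $T_j(\rho)$, and make it conditionally independent of $W$ given $(F,\omega)$. Then
$$\mathbb I(Y;P)\le\mathbb I(Y;\omega,P)=\mathbb I(Y;\omega\mid F)\le m\kappa^4.$$
Apply Lemma 3(b) to the conditional law of $Y$ given $(\omega,P)$. Since $\nu$ has mean zero, we get $\mathbb E\big|\mathbb E[Y\mid\omega,P]\big|^2\le2\kappa$. The residual $R$ is a function of $(\omega,P)$, so
$$\mathbb E\langle Y,Z\rangle\le\mathbb E\langle Y,W\rangle+\sqrt{2\kappa}\,\delta. \tag{6}$$

Next apply Lemma 3(b) to the conditional law of $Y$ given $P$. For each value of $P$, transport $Y^*$ optimally to that law. This produces $Y'$ such that $(Y',P)$ has the law of $(Y,P)$ and $\mathbb E|Y'-Y^*|^2\le2\kappa$. In particular, $Y'$ is allowed in $T_j(\infty)$. Hence
$$T_j(\infty)\ge\mathbb E\langle Y',W+R\rangle\ge\mathbb E\langle Y,W\rangle+\mathbb E\langle Y^*,R\rangle-\sqrt{2\kappa}\,\delta. \tag{7}$$
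Combining (6) and (7), and taking the supremum over $Y$, proves (5).

**Bound on the mutual information.** Let $t>4x(G_j+5\sqrt\kappa\,\delta)$, and let $U$ be independent of $(\omega,P)$. Apply Lemma 3(c) conditionally on each value of $P$. The resulting $U'$ is independent of $P$, and $\nabla V(U')=\nabla M(U')+\kappa U'$. By (5) and Lemma 3(a),
$$\mathbb I(\omega;Z+tU\mid P)=\mathbb I(R;R+tU\mid P)\le\frac mt\big(G_j+5\sqrt\kappa\,\delta\big)\le\frac m{4x}.$$

**Bound on the error.** The vector $E=\kappa\nabla M(U)$ has Euclidean root mean square at most $2\sqrt\kappa$. Lemma 2 gives $Q(E)$ of entropy at most $m/(2x)$ with
$$\|E-Q(E)\|\le Cx^2\sqrt\kappa\le1,$$
provided $c_1$ is small enough. Let $W'=Z+tU-tQ(E)$. By the chain rule,
$$\mathbb I(\omega;W'\mid F)\le\mathbb I\big(\omega;W,\,Z+tU,\,Q(E)\mid F\big)\le\frac m{4x}+\frac m{4x}+\frac m{2x}=\frac mx.$$
Moreover, $\|Z-W'\|\le t(\|U-E\|+1)$. Lemma 3(a) now gives $d_j(x)\le4t$. Take the infimum over $t$ and $W$. ∎

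### Proof of Lemma 5

Fix a channel from $(F_j,\omega)$ to $W$ with $\mathbb I(\omega;W\mid F_j)\le\rho$. Replacing $W$ by $\mathbb E[Z_j\mid F_j,W]$ increases neither this information nor the Euclidean error. So we assume that $W=\mathbb E[Z_j\mid F_j,W]$, and put $\delta^2=\mathbb E|Z_j-W|^2$.

Let $N=2^r$. By symmetry, we may represent
$$F_{j+r}=\frac1N\sum_{a=1}^N\epsilon_aF^{(a)},$$
where the $F^{(a)}$ are independent copies of $F_j$ and the $\epsilon_a$ are independent uniform signs. Let $\Theta$ denote this collection of maps and signs.

Take any $Y$ allowed in $T_{j+r}(\infty)$. Generate $\Theta$ from its conditional law given $F_{j+r}$, using fresh randomness. Then $Y$ is independent of $\Theta$, and so is $\omega$.

For each $a$, generate $W_a$ from $(F^{(a)},\omega)$ through the fixed channel, and set $R_a=F^{(a)}(\omega)-W_a$. The signs are independent of $(R_a)_a$, so
$$\mathbb E\Big|\frac1N\sum_a\epsilon_aR_a\Big|^2=\frac{\delta^2}N.$$
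Cauchy–Schwarz and Lemma 3(a) give
$$\mathbb E\langle Y,Z_{j+r}\rangle\le\frac1N\sum_a\mathbb E\langle\epsilon_aY,W_a\rangle+\frac{2\delta}{\sqrt{\kappa N}}. \tag{8}$$

Fix $a$. Using fresh randomness, draw $\omega'$ from the conditional law of $\omega$ given $(F^{(a)},W_a)$. Then $(F^{(a)},\omega')$ has the law of $(F_j,\omega)$. The vector $\epsilon_aY$ has law $\nu$ and is independent of $F^{(a)}$. By data processing,
$$\mathbb I(\epsilon_aY;\omega'\mid F^{(a)})\le\mathbb I(W_a;\omega'\mid F^{(a)})\le\rho.$$
Therefore
$$\mathbb E\langle\epsilon_aY,W_a\rangle=\mathbb E\langle\epsilon_aY,F^{(a)}(\omega')\rangle\le T_j(\rho).$$
Substitute this in (8). Then take the supremum over $Y$ and the infimum over the channel, recalling that $\rho=m/\kappa^{-4}$. ∎

### Proof of Theorem 2

In this proof, $|\cdot|$ applied to a vector is the standard Euclidean norm, and $T$ ranges over unions of two members of $\mathbb M$. There are at most $e^{2H}$ such sets, each of size at most $2k$.

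**Constructing the partitions.** Hashing coordinates into smaller universes is a familiar device in sparse recovery; see, for example, [16]. Set $t_i=2^i\lceil H/k\rceil$, and let $L\ge0$ be the least integer with $k2^{t_L}\ge n$. Then $L+1\le C\ell$.

Give each coordinate an independent label, consisting of a uniform symbol in $[k]$ followed by infinitely many uniform bits. For $i<L$, the partition at level $i$ groups coordinates by their symbol and their first $t_i$ bits. The partition at level $L$ consists of singletons. The partitions are nested, and level $i$ has at most $k2^{t_i}$ cells.

For $j\in T$, let $i(j)$ be the first level at which the cell of $j$ contains no other element of $T$. Call this cell $P_j$, and write $t(j)=t_{i(j)}$. The cells $P_j$, $j\in T$, are disjoint. We claim that the labels can be chosen so that
$$\sum_{j\in T}t(j)\le84H\qquad\text{for every }T. \tag{9}$$

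Let $a_j$ be the largest number of initial bits that $j$ shares with another element of $T$ having the same symbol. Set $a_j=0$ if there is no such element. Define $a_j'$ in the same way, using only elements of $T$ smaller than $j$. Then $t(j)\le t_0+2a_j$.

In any class of at least two labels with a common prefix, at least half of the elements are preceded by another element of the class. Summing over prefix lengths gives $\sum_ja_j\le2\sum_ja_j'$.

Given the labels of the smaller elements, $\mathbb P(a_j'\ge s)\le2^{1-s}$. So the conditional expectation of $2^{a_j'/2}$ is at most $\sum_{s\ge0}2^{1-s/2}<e^2$. Markov's inequality yields
$$\mathbb P\Big(\sum_{j\in T}a_j'>20H\Big)\le e^{4k}2^{-10H}<e^{-2H}.$$
A union bound over $T$, together with $2kt_0\le4H$, proves (9). Fix such labels.

Define a linear map $\Phi$ with one output coordinate for each level $i$ and each cell $P$ at that level:
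$$(\Phi v)_{i,P}=t_i^{-1/2}\sum_{j\in P}v_j.$$

**Decomposing $\Phi v$.** Fix $v$ and $T$, and put $u=\Phi v$. Define $v'$, supported on $T$, by $v_j'=\sum_{j'\in P_j}v_{j'}$. Then
$$\|v_T-v'\|_1\le\|v_{T^c}\|_1,\qquad\sum_{j\in T}\frac{(v_j')^2}{t(j)}\le|u|^2. \tag{10}$$

Let $\Pi$ set to zero every output coordinate $(i,P)$ such that some $j\in T\cap P$ has $i\le i(j)$. There are at most $\sum_j(i(j)+1)\le84H$ such coordinates. At levels beyond $i(j)$, the cell of $j$ contains no other element of $T$. Hence
$$|\Pi\Phi v'|^2=\sum_{j\in T}(v_j')^2\sum_{i>i(j)}\frac1{t_i}\le|u|^2.$$
Write $u=u_1+u_2$, where
$$u_1=(I-\Pi)u+\Pi\Phi v',\qquad u_2=\Pi\Phi(v-v').$$
The vector $u_1$ lies in a subspace $E_T$ that depends only on $T$ and has dimension at most $86H$. We have $|u_1|\le2|u|$ and $|u_2|\le3|u|$. By (10), the level-$i$ part of $u_2$ has $\ell_1$ norm at most $2t_i^{-1/2}\|v_{T^c}\|_1$.

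**Bound on the Gaussian width.** For $\eta>0$, let
$$\mathcal S=\{\Phi v:\ |\Phi v|=1,\ \|v_{T^c}\|_1\le\eta\text{ for some }T\}.$$
Let $\gamma$ be a standard Gaussian vector. By Gaussian concentration, the expected maximum over $T$ of the length of its projection onto $E_T$ is at most $C\sqrt H$. This controls $\langle\gamma,u_1\rangle$.

To control $u_2$, write $\gamma=\gamma'+\gamma''$, where $\gamma'$ clips the level-$i$ entries to $[-2\sqrt{t_i},2\sqrt{t_i}]$. A standard normal variable $\zeta$ satisfies $\mathbb E(|\zeta|-s)_+^2\le e^{-s^2/2}$ for $s\geq0$. Therefore
$$\mathbb E|\gamma''|^2\le\sum_ik2^{t_i}e^{-2t_i}\le k.$$
Also $\langle\gamma',u_2\rangle\le4(L+1)\eta$ for $u\in\mathcal S$. Altogether,
$$w(\mathcal S):=\mathbb E\sup_{u\in\mathcal S}\langle\gamma,u\rangle\le C\sqrt H+4(L+1)\eta.$$
Take $m=\lfloor\lambda H\rfloor$ and $\eta=\sqrt m/(16(L+1))$. For $\lambda$ above an absolute constant, $w(\mathcal S)\le\sqrt m/2$.

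**Constructing the matrix.** For a standard Gaussian matrix $G$ with $m$ rows, Gordon's inequality [17] states that
$$\mathbb E\inf_{u\in\mathcal S}|Gu|\ge\frac m{\sqrt{m+1}}-w(\mathcal S).$$
The right side is positive, so we can fix $G$ whose kernel avoids $\mathcal S$. Let $A=G\Phi$.

Every $v\in\ker A$ then satisfies $|\Phi v|\le\|v_{T^c}\|_1/\eta$ for every $T$. By (9), (10) and Cauchy–Schwarz,
$$\|v_T\|_1\le\|v_{T^c}\|_1+\sqrt{84H}\,|\Phi v|\le\tau\|v_{T^c}\|_1,\qquad\tau=1+\frac{C\ell}{\sqrt\lambda}.$$

Finally, let $\beta,\beta'$ be $\mathbb M$-sparse, with both supports contained in $T$, and suppose that $Az=A(\beta-\beta')$. Applying the last inequality to $v=\beta-\beta'-z$ gives
$$\|\beta-\beta'\|_1\le\tau\|z_{T^c}\|_1+\|z_T\|_1\le\tau\|z\|_1.$$
So $\Delta(A)\le\tau$, and Lemma 1 completes the proof. ∎

### Proof of Proposition 1

**Constructing the cells.** Let $L=\lceil\log_2(2b)\rceil$ and $N=\lceil Cb\log(2b)\rceil$. For each $r\in[N]$, independently give each $s\in[b]$ a uniform $L$-bit label and a uniform sign $\epsilon_{r,s}$.

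A *cell* is a pair $P=(r,w)$, where $w$ is a binary string of length $i\le L$. It contains those $s$ whose $r$-th label begins with $w$, and its *weight* is $\pi_P=2^{-i}/N$. A family of cells is *prefix-free* if, for each $r$, none of its strings is a prefix of another. For $\theta\in\mathbb R^b$, put $\theta(P)=\sum_{s\in P}\epsilon_{r,s}\theta_s$.

Fix $\theta$ with $\|\theta\|_1=1$, and call $P$ *heavy* if $|\theta(P)|\ge N\pi_P$. Fix $r$ and an $L$-bit string $z$. For each $s$ with $|\theta_s|\ge1/(2b)$, let $i_s=\lceil\log_2(1/|\theta_s|)\rceil\le L$. The label of $s$ agrees with $z$ on the first $i_s$ bits with probability $2^{-i_s}\ge|\theta_s|/2$.

These events are independent, and their probabilities sum to at least $1/4$. If one of them occurs, the corresponding cell is heavy with probability at least $1/2$ over the signs. So some prefix of $z$ is heavy with probability at least $(1-e^{-1/4})/2>0.11$.

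Averaging over $z$ and $r$, the heavy cells with no heavy proper prefix have expected total weight greater than $0.11$. This weight is an average of $N$ independent variables in $[0,1]$. Apply Hoeffding's inequality and a union bound over a $2^{-L-1}$-net of the $\ell_1$ sphere, of size at most $(24b)^b$. We can then fix labels and signs with the following property.

> Every $\theta$ with $\|\theta\|_1=1$ has a prefix-free family of weight at least $1/10$ on which $|\theta(P)|\ge N\pi_P/2$.

**Constructing the matrix.** The number of cells is $O(b^2\log b)=O(\log q)$. For each cell $P$, take $\lceil q^{C\pi_P}\rceil$ unit vectors whose pairwise inner products have absolute value at most $1/2$. Such vectors exist in dimension $O(1+\pi_P\log q)$. Independently for each cell and each block $p\in[q]$, choose one of them uniformly and call it $u_{P,p}$.

Fix $p\ne p'$. The probability that $u_{P,p}=u_{P,p'}$ on all cells of a given family of weight at least $1/20$ is at most $q^{-C/20}$. There are $q^{O(1)}$ families and pairs. So, for large $C$, we can fix the vectors so that any two blocks agree on cells of total weight less than $1/20$.

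The column for position $s$ of block $p$ has the component $\epsilon_{r,s}u_{P,p}$ in each cell $P=(r,w)$ containing $s$, and is zero elsewhere. Since $\sum_P\pi_P=L+1$, the matrix has $O(\log q\log b)$ rows.

**Bound on $\Delta(A)$.** Consider the norm
$$\|y\|=\frac1N\max_{\mathcal C\text{ prefix-free}}\ \sum_{P\in\mathcal C}|y_P|.$$
For each $r$, the cells containing a given position form a chain. Hence every column has norm at most one, and $\|\cdot\|\le\|\cdot\|_A$.

Let $\beta,\beta'$ be supported on distinct blocks $p,p'$, with coefficient vectors $\theta,\theta'$. By symmetry and scaling, assume that $\|\theta\|_1=1\ge\|\theta'\|_1$. In each cell where the two blocks have different vectors,
$$|\theta(P)u_{P,p}-\theta'(P)u_{P,p'}|\ge|\theta(P)|/2.$$
Within the prefix-free family of $\theta$, such cells have weight at least $1/20$. Thus $\|A(\beta-\beta')\|\ge1/80$, while $\|\beta-\beta'\|_1\le2$.

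If $\beta$ and $\beta'$ lie in the same block, apply this argument to $\beta-\beta'$ and the zero vector. In all cases $\Delta(A)\le160$, and Lemma 1 gives a constant factor. ∎
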